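\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ii}{\mathbf i}
\newcommand{\Ex}{\mathbb E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Conditioning of the Brauer Shift and Computation of All Eigenpairs of a Matrix Polynomial\\ in Time Nearly Linear in the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bini and Meini extended Brauer's eigenvalue shift to $n\times n$ matrix polynomials $A(z)=\sum_{k=0}^d z^kA_k$ and asked for an analysis of its conditioning. Assume $A_0,A_d\ne0$, and let $(w_k)$ be the least log-concave majorant of $(\|A_k\|)$. We show that small relative shifts of finite nonzero eigenvalues can be performed by changing each $A_k$ by a small multiple of $w_k$. We use the same estimate to assemble eigenpairs computed from many small problems. The result is a randomized algorithm which, with probability at least $1-\delta$, returns all the $nd$ eigenpairs of one polynomial $A(z)+E(z)$ with $\|E_k\|\le\delta w_k$. It takes $n^\omega d$ bit operations, up to a factor polynomial in $\log(nd/\delta)$ and in the length of the floating point exponents. Here $\omega$ is any number larger than the exponent of matrix multiplication. For real, symmetric, Hermitian or palindromic polynomials, a variant approximates to relative error $\delta$ the eigenvalues of a nearby polynomial with the same structure.
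\end{abstract}

\section{Introduction}
A theorem of Brauer \cite{brauer} moves one eigenvalue of a matrix by a correction of rank one. Bini and Meini \cite[Theorem 2.2]{bm} proved the following version for matrix polynomials.

\begin{thm}\label{th:bm}
Let $A(z)=\sum_{k=0}^dz^kA_k$ be an $n\times n$ matrix polynomial with $\det A(z)\not\equiv0$. Suppose that $A(\lambda)u=0$ and $v^*u=1$, and let $\mu\in\mathbb C$. Then
\[
\wt A(z)=A(z)\Bigl(I+\frac{\lambda-\mu}{z-\lambda}uv^*\Bigr)
\]
is a matrix polynomial with the same leading term as $A(z)$, and its determinant is $\det A(z)\frac{z-\mu}{z-\lambda}$.
\end{thm}

In \cite{bm} this \emph{shift} is used, among other things, to remove multiple and infinite eigenvalues before calling an eigenvalue solver. The conditioning of the operation is left there as an open problem. We estimate it for small relative shifts, and apply the estimate to the polynomial eigenvalue problem itself, that is, to the computation of all the $nd$ eigenpairs of $A(z)$.

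The usual approach to this problem replaces $A(z)$ by a pencil of size $nd$, and it has two drawbacks. The first is the cost. Input and output consist of about $n^2d$ numbers, but the QZ algorithm takes $O(n^3d^3)$ operations. The structured method of Aurentz et al.\ \cite{amrvw} takes $O(n^3d^2)$, assuming the usual convergence of the iteration. The randomized diagonalization of Banks, Garza-Vargas, Kulkarni and Srivastava \cite{bgks}, extended to pencils in \cite{dds}, leads to about $(nd)^\omega$ operations. Throughout, $\omega$ is a fixed number larger than the exponent of complex matrix multiplication. One can compute $\det A(z)$ in about $n^\omega d$ exact field operations \cite{lnz}, but that count does not account for the length of the numbers.

The second drawback concerns accuracy. If the norms $\|A_k\|$ vary widely, a small backward error for the pencil may be a large one for some of the coefficients \cite{tisseur}. Scalings and linearizations designed to avoid this are studied in \cite{gs}, \cite{zs}, \cite{vbt} and \cite{perez}.

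We give an algorithm which addresses both drawbacks. All norms are Euclidean or spectral. If $A_0,A_d\ne0$, the \emph{weights} of $A(z)$ are the least numbers $w_k\ge\|A_k\|$, $k=0,\ldots,d$, such that $\log w_k$ is concave in $k$. Thus $w_k=\|A_k\|$ at the vertices of the Newton polygon, and for every $r>0$
\begin{equation}\label{eq:max}
\max_k w_kr^k=\max_k\|A_k\|r^k .
\end{equation}

\begin{thm}\label{th:main}
Let $A(z)=\sum_{k=0}^dz^kA_k$ be a complex $n\times n$ matrix polynomial with $d\ge1$ and $A_0,A_d\ne0$. Let its entries be binary floating point numbers with exponents of modulus at most $\beta$, where $\beta\ge2$, and let $0<\delta\le1/2$. There is a randomized algorithm which performs
\begin{equation}\label{eq:cost}
n^\omega d\,\log^{O(1)}(nd\beta/\delta)
\end{equation}
bit operations and, with probability at least $1-\delta$, returns pairs $(\mu_j,x_j)$, $j=1,\ldots,nd$, with the following properties.
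\begin{enumerate}
\item There is $F(z)=\sum_{k=0}^dz^kF_k$ with $\|F_k\|\le\delta\|A_k\|$ such that $A(z)+F(z)$ has $nd$ simple nonzero eigenvalues $\lambda_j$, with unit eigenvectors $u_j$, and $|\mu_j-\lambda_j|\le\delta|\lambda_j|$, $\|x_j-u_j\|\le\delta$.
\item There is $E(z)=\sum_{k=0}^dz^kE_k$ with $\|E_k\|\le\delta w_k$ such that the $\mu_j$ are exactly the eigenvalues of $A(z)+E(z)$ and the $x_j$ are corresponding eigenvectors.
\end{enumerate}
\end{thm}

There is no assumption on the spectrum, and $\det A(z)$ may even vanish identically. Zero coefficients at either end can be dropped beforehand. By \eqref{eq:max}, part 2 implies that each pair has backward error at most $(d+1)\delta$ in the coefficientwise sense of \cite{tisseur}. It says more than this, since one perturbation serves for all the pairs.

In part 2 the weights cannot be replaced by $\|A_k\|$. For $A(z)=z^3-1$, the ratio of two computed roots would then be a primitive cube root of unity, which is not a ratio of complex floating point numbers.

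To our knowledge, \eqref{eq:cost} is the first bound for this problem which is nearly linear in $d$ and of matrix multiplication type in $n$, even for a normwise backward error. It is a complexity bound: the constants in the proof are large, and we make no claim about practical speed.

The algorithm covers the region containing the spectrum by about $d$ cells. On each cell it replaces $A(z)$ by a polynomial of logarithmic degree, whose companion matrix is diagonalized by the method of \cite{bgks}. For scalar polynomials, piecewise approximation of this kind is due to Moroz \cite{moroz}, and its adaptation to the Newton polygon to Imbach and Moroz \cite{im}. The preliminary random perturbation, and the area argument that we use to analyze it, follow \cite{bkms} and \cite{bgks}. For $n=1$, backward errors weighted by the Newton polygon are studied in \cite{tvb} and \cite{ttvb}. The remaining difficulty is that each cell has its own scaling and commits its own error. The shift turns these errors into a single perturbation of the right size in every coefficient.

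Section \ref{sec:shift} contains the estimates for the shift. The cells and the local polynomials are constructed in Section \ref{sec:cells}, and Theorem \ref{th:main} is proved in Section \ref{sec:alg}. Section \ref{sec:special} treats structured polynomials and shows that the problem contains $d$ unrelated eigenvalue problems of size $n$.

\section{Conditioning of the shift}\label{sec:shift}
In this section $w_0,\ldots,w_d$ is any positive log-concave sequence. For a matrix or vector polynomial $X(z)=\sum_{k=0}^dz^kX_k$ we set
\[
\|X\|_w=\max_k\frac{\|X_k\|}{w_k},\qquad w(r)=\max_kw_kr^k .
\]

\subsection{Shifting eigenvalues}
The correction in Theorem \ref{th:bm} involves the quotient $A(z)u/(z-\lambda)$. Its coefficients can be summed from either end, as in the two formulas for Laurent series in \cite[Theorem 2.4]{bm}. We choose the better formula for each coefficient, as in the composite deflation of scalar polynomials \cite{pw}.

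\begin{thm}\label{th:div}
Let $A(\lambda)u=0$ with $\lambda\ne0$. Then $q(z)=A(z)u/(z-\lambda)$ satisfies
\[
\|q\|_w\le d\,\|A\|_w\|u\|/|\lambda| .
\]
If $v^*A(\lambda)=0$, the same bound, with $\|v\|$ in place of $\|u\|$, holds for $v^*A(z)/(z-\lambda)$.
\end{thm}
\begin{proof}
We have $q_d=0$, and for $k<d$
\[
\lambda^{k+1}q_k=\sum_{l>k}\lambda^lA_lu=-\sum_{l\le k}\lambda^lA_lu .
\]
The sequence $c_l=w_l|\lambda|^l$ is log-concave, hence unimodal. So $c_l\le c_k$ holds either for all $l>k$ or for all $l\le k$. The corresponding sum has at most $d$ terms, each of norm at most $c_k\|A\|_w\|u\|$. The last statement follows by transposition.
\end{proof}

\begin{thm}\label{th:values}
Suppose that $\det A(z)\not\equiv0$, and let $\lambda_1,\ldots,\lambda_m$ be finite nonzero eigenvalues of $A(z)$, each repeated at most according to its algebraic multiplicity. If $|\mu_j-\lambda_j|\le\eta|\lambda_j|$ for all $j$, there is a polynomial $\wt A(z)$ with $\wt A_d=A_d$ such that
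\[
\det\wt A(z)=\det A(z)\prod_{j=1}^m\frac{z-\mu_j}{z-\lambda_j},\qquad
\|\wt A-A\|_w\le\bigl((1+d\eta)^m-1\bigr)\|A\|_w .
\]
\end{thm}
\begin{proof}
Apply Theorem \ref{th:bm} to $\lambda_1,\ldots,\lambda_m$ in turn, taking each time for $u=v$ a unit eigenvector of the current polynomial $X(z)$. By Theorem \ref{th:div}, the correction has weighted norm at most $d\eta\|X\|_w$. The bound follows by induction.
\end{proof}

No condition number appears in this bound, and the eigenvalues may be defective. In particular, as far as eigenvalues are concerned, any algorithm with property 1 of Theorem \ref{th:main} also has property 2, with $\delta$ replaced by $O(nd^2\delta)$ when $nd^2\delta\le1$.

\subsection{Shifting eigenpairs}
Let $P(z)$ have degree $d$ and $nd$ simple nonzero eigenvalues $\lambda_j$, so that $P_d$ is nonsingular. Choose right and left eigenvectors with $\|u_j\|=1$ and $v_j^*P'(\lambda_j)u_j=1$. The residue of $P(z)^{-1}$ at $\lambda_j$ is then $u_jv_j^*$. Define
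\begin{equation}\label{eq:kappa}
\kappa_j=\frac{w(|\lambda_j|)\,\|v_j\|}{|\lambda_j|},\qquad
\ell_j(z)=\frac{v_j^*P(z)}{z-\lambda_j}.
\end{equation}
The number $\kappa_j$ is a relative condition number of $\lambda_j$. The definition of $\ell_j$ and Theorem \ref{th:div} give
\begin{equation}\label{eq:ell}
\ell_j(\lambda_j)u_j=1,\qquad \ell_j(\lambda_l)u_l=0\quad(l\ne j),\qquad
\|\ell_j\|_w\le\frac{d\,\|P\|_w\,\kappa_j}{w(|\lambda_j|)} .
\end{equation}
The left shifts of \cite{bm} have the form $P(z)+y\,\ell_j(z)$ for a vector $y$, and they preserve every right eigenpair except the $j$th. We look for a sum of such corrections.

\begin{thm}\label{th:pairs}
Suppose that $|\mu_j-\lambda_j|\le\eta|\lambda_j|$ and $\|x_j-u_j\|\le\eta$ for $j=1,\ldots,nd$, where
\[
\eta\le\frac1{2d},\qquad \theta:=8d^3\eta\,\|P\|_w\sum_j\kappa_j\le\frac12 .
\]
Then there is a polynomial $Z(z)$ of degree less than $d$ with $\|Z\|_w\le2\theta\|P\|_w$ such that $(P+Z)(\mu_j)x_j=0$ for all $j$.
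\end{thm}
\begin{proof}
On the $n\times n$ polynomials of degree at most $d$, consider the linear map
\[
(\mathcal TX)(z)=\sum_j\bigl(X(\mu_j)x_j-X(\lambda_j)u_j\bigr)\ell_j(z).
\]
For $k\le d$ we have
\[
\|\mu_j^kx_j-\lambda_j^ku_j\|\le\bigl((1+\eta)^{d+1}-1\bigr)|\lambda_j|^k\le2(d+1)\eta|\lambda_j|^k .
\]
Hence the vector multiplying $\ell_j$ has norm at most $8d^2\eta\,w(|\lambda_j|)\|X\|_w$, and \eqref{eq:ell} yields $\|\mathcal TX\|_w\le\theta\|X\|_w$. The equation $Z=-\mathcal T(P+Z)$ therefore has a solution, of degree less than $d$, with $\|Z\|_w\le2\theta\|P\|_w$. Evaluating it at $\lambda_j$ and multiplying by $u_j$ gives
\[
Z(\lambda_j)u_j=-(P+Z)(\mu_j)x_j+(P+Z)(\lambda_j)u_j .
\]
Since $P(\lambda_j)u_j=0$, this is the assertion.
\end{proof}

\section{Reduction to polynomials of low degree}\label{sec:cells}
Let $A(z)$ and $\delta$ be as in Theorem \ref{th:main}, and from now on let $w_k$ be the weights of $A(z)$. Let $M$ be the least power of two with $M\ge M_0nd/\delta$, where $M_0$ is a sufficiently large absolute constant. We use this choice without comment to absorb constants, powers of $\log M$, and factors $n$ and $d$ into powers of $M$. Logarithms are natural. Set
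\[
L=\lceil54\log M\rceil,\qquad\tau=M^{-52},\qquad\rho=M^{-30}.
\]

\subsection{The Newton polygon and the cells}
If $A_k\ne0$, we read off from its largest entry an integer $a_k$ such that $\|A_k\|\le e^{a_k}\le9n\|A_k\|$. If $A_k=0$ we put $a_k=-\infty$. Let $(\wh a_k)$ be the least concave majorant of $(a_k)$, and let
\[
W_k=e^{\wh a_k},\qquad W(r)=\max_kW_kr^k=\max_ke^{a_k}r^k,\qquad t_k=\wh a_{k-1}-\wh a_k .
\]
Then $w_k\le W_k\le9nw_k$ and $t_1\le\cdots\le t_d$.

We write $z=e^s$, where $s$ lies on the cylinder $\mathbb C/2\pi\ii\mathbb Z$, and we denote the distance on the cylinder by $|s-s'|$. For a polynomial $P(z)$ let
\[
\wh P(s)=P(e^s)/W(|e^s|).
\]

Two estimates will be used repeatedly. Since $|e^t-1|\le2|t|$ for $|t|\le1$, every polynomial $X(z)$ of degree at most $d$ satisfies
\begin{equation}\label{eq:lip}
\|X(e^{s'})-X(e^s)\|\le2d^2|s'-s|\,\|X\|_WW(|e^s|)\qquad\hbox{for }|s'-s|\le1/d .
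\end{equation}
Next, call $s$ \emph{remote} if $|\re s-t_l|\ge L-2$ for all $l$. Consecutive terms $W_l|z|^l$ have ratio $e^{\re s-t_l}$. So at a remote point the maximum defining $W(|z|)$ is attained at a unique index $k$, for which $a_k=\wh a_k$, and summing two geometric series gives
\begin{equation}\label{eq:remote}
\|P(z)-z^kP_k\|\le M^{-53}W_k|z|^k\qquad\hbox{if }\|P\|_W\le2 .
\end{equation}

Define
\[
\mathcal X=\bigcup_{k=1}^d\bigl[\lfloor t_k\rfloor-L,\lfloor t_k\rfloor+L\bigr],\qquad
\Omega=\{s:\re s\in\mathcal X\}.
\]
The area of $\Omega$ is at most $4\pi Ld\le M^2$. It contains the disk of radius $1$ around every point which is not remote.

For real $\xi$, consider the set of indices
\[
J(\xi)=\{k:\ W_ke^{k\xi}\ge e^{-L}W(e^\xi)\},
\]
which is an interval by concavity. Start from $\xi_1=\min\mathcal X$. Given $\xi_m$, let $b_m$ be the cardinality of $J(\xi_m)$, and let $K_m$ be the power of two with $16b_m\le K_m<32b_m$. Let $\xi_{m+1}$ be the least point of $\mathcal X$ which is at least $\xi_m+1/K_m$, and stop if there is none. The \emph{cells} are the sets
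\[
\xi_m\le\re s<\xi_m+\frac1{K_m},\qquad
\frac{2\pi l}{K_m}\le\im s<\frac{2\pi(l+1)}{K_m},\qquad 0\le l<K_m .
\]
They are disjoint and cover $\Omega$.

\begin{thm}\label{th:count}
The number $\sum_mK_m$ of cells is $O(Ld\log(2d))$.
\end{thm}
\begin{proof}
If $k\ne l$ both belong to $J(\xi_m)$, then $|\wh a_k-\wh a_l+(k-l)\xi|\le L+1$ for $\xi_m\le\xi<\xi_m+1/K_m$. For given $k$ and $l$, this inequality defines an interval of length $2(L+1)/|k-l|$. Since the intervals $[\xi_m,\xi_m+1/K_m)$ are disjoint,
\[
\sum_m\frac{b_m-1}{32}\le\sum_m\frac{b_m(b_m-1)}{K_m}\le\sum_{k\ne l}\frac{2(L+1)}{|k-l|}=O(Ld\log(2d)).
\]
This bounds the contribution of the indices $m$ with $b_m\ge2$. If $b_m=1$ the interval has length $1/16$ and starts in $\mathcal X$, so there are $O(Ld)$ such indices.
\end{proof}

In particular there are at most $M^2$ cells. They are constructed with exact arithmetic on rationals of $O(\log(M\beta))$ bits. To find $J(\xi_m)$, one locates a maximizing index by bisection and scans outward from it.

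\subsection{The local polynomials}
Fix a cell, drop the subscript $m$, and let $h$ be an index such that $W_he^{h\xi}=W(e^\xi)$. Introduce a local variable $\zeta$ and a matrix function $\Phi$ by
\begin{equation}\label{eq:local}
s=\xi+\frac{2\pi\ii l}K+\frac{16\zeta}K,\qquad \Phi(\zeta)=\frac{P(e^s)}{W_he^{hs}} .
\end{equation}
The cell corresponds to the rectangle $\mathcal R=[0,1/16)+\ii[0,\pi/8)$, which lies in the disk $|\zeta|<1/2$. Since $W_h|e^{hs}|\le W(|e^s|)$, for every vector $x$ we have
\begin{equation}\label{eq:compare}
\|\wh P(s)x\|\le\|\Phi(\zeta)x\| .
\end{equation}

\begin{thm}\label{th:local}
Let $\|P\|_W\le2$. From approximations with $O(\log M)$ bits of the matrices $P_k/W_k$ one can compute, for every cell, a polynomial
\[
T(\zeta)=\tau\zeta^LI+\sum_{p=0}^{L-1}\zeta^pT_p
\]
such that $\sum_p\|T_p\|\le M$ and $\|T(\zeta)-\Phi(\zeta)\|\le2\tau$ for $|\zeta|\le1$. The total cost is $n^2d\log^{O(1)}(M\beta)$ bit operations.
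\end{thm}
\begin{proof}
Put $g_k=\wh a_k-\wh a_h+(k-h)\xi$ and $\gamma_k=16(k-h)/K$. Then $g_k\le0$, $|\gamma_k|\le|k-h|/b$, and
\[
\Phi(\zeta)=\sum_{k=0}^d\frac{P_k}{W_k}\,e^{g_k}e^{2\pi\ii(k-h)l/K}e^{\gamma_k\zeta}.
\]
The sequence $g_k$ is concave and vanishes at $h$, and the indices $h\pm b$ are not in $J(\xi)$. Hence $g_k\le-L\max\{1,|k-h|/b\}$ for $k\notin J(\xi)$. Each of the corresponding terms has norm at most $2e^{1-L}$ for $|\zeta|\le1$, and we discard them.

For $k\in J(\xi)$ we have $|\gamma_k|\le1$. Truncating the series of $e^{\gamma_k\zeta}$ after degree $L-1$ changes the term by at most $2e/L!\le2e^{1-L}$. We obtain a polynomial within $2(d+1)e^{1-L}\le\tau/2$ of $\Phi$, with coefficients
\begin{equation}\label{eq:dft}
\frac1{p!}\sum_{k\in J(\xi)}\frac{P_k}{W_k}\,e^{g_k}\gamma_k^p\,e^{2\pi\ii(k-h)l/K},\qquad 0\le p<L .
\end{equation}
The sum of their norms is at most $2e(d+1)$.

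For fixed $\xi$ and $p$, the values of \eqref{eq:dft} for $l=0,\ldots,K-1$ form a discrete Fourier transform. They are computed by $n^2$ FFTs of length $K$. Fixed point arithmetic with $O(\log M)$ bits produces approximations $T_p$ whose errors add up to at most $\tau/2$ in each cell. The term $\tau\zeta^LI$ contributes a further error $\tau$. The bound on the cost follows from Theorem \ref{th:count}.
\end{proof}

\section{Random perturbation and the algorithm}\label{sec:alg}
\subsection{The perturbed polynomial}
Let $G_0,\ldots,G_d$ be $n\times n$ matrices of independent standard complex Gaussian variables, and define $P(z)$ by
\[
P_k=A_k+M^{-2}e^{a_k}G_k .
\]
The numbers $\kappa_j$ are given by \eqref{eq:kappa} with $W$ in place of $w$. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$.

\begin{thm}\label{th:random}
With probability at least $1-\delta/2$ the following properties hold:
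\begin{enumerate}
\item $\|P_k-A_k\|\le\frac\delta2\|A_k\|$ for all $k$, and $\|P\|_W\le2$;
\item $P(z)$ has $nd$ simple eigenvalues $\lambda_j=e^{s_j}$, with $s_j\in\Omega$ and $\kappa_j\le M^5$;
\item the points $s_j$ are at distance more than $\rho$ from one another and from the boundaries of the cells.
\end{enumerate}
\end{thm}
\begin{proof}
By Markov's inequality, $\max_k\|G_k\|\le M$ except with probability at most $(d+1)n^2/M^2$. On this event part 1 holds.

Let $Y$ be the sum of a fixed matrix and of a matrix of independent centered complex Gaussians with a common variance, which is at least $M^{-4}$. We claim that
\begin{equation}\label{eq:small}
\Pr\{\sigma_{n+1-r}(Y)\le\epsilon\}\le(M^3\epsilon)^{2r},\qquad r=1,2,\quad r\le n.
\end{equation}
On this event, $\|Yx\|\le\epsilon\|x\|$ on a subspace of dimension $r$. By selecting an $r\times r$ minor of largest modulus, we find a basis matrix of the subspace which has the identity in some $r$ rows and entries of modulus at most $1$. The $r$ corresponding columns of $Y$ are then within $\sqrt n\,\epsilon$ of the span of the other $n-r$ columns. Condition on the latter and project on a unit vector orthogonal to them. For a given choice of the $r$ columns, this bounds the probability by $(n\epsilon^2M^4)^r$. There are at most $n^r$ choices, which proves \eqref{eq:small}. The bound applies to $\wh P(s)$ for every $s$, and to $P_k/W_k$ when $a_k=\wh a_k$.

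Almost surely $P_0$ and $P_d$ are nonsingular and the eigenvalues are simple. Indeed, for fixed $P_1,\ldots,P_{d-1}$, the discriminant of $\det P(z)$ is a polynomial in $P_0,P_d$. It is nonzero for $P_d=tI$ and $P_0=t\operatorname{diag}(1,\ldots,n)$ with $t$ large. By \eqref{eq:small}, except with probability $M^{-3}$, we have $\sigma_n(P_k)>M^{-5}W_k$ whenever $a_k=\wh a_k$. By \eqref{eq:remote} no $s_j$ is then remote, so all of them are interior to $\Omega$.

As $s\to s_j$ we have $\|\wh P(s)^{-1}\|=(\kappa_j+o(1))/|s-s_j|$. Therefore, summing over the points $s_j$ interior to $\Omega$,
\[
\pi\sum_j\kappa_j^2\le\liminf_{\epsilon\to0}\epsilon^{-2}\operatorname{area}\{s\in\Omega:\sigma_n(\wh P(s))\le\epsilon\}.
\]
By Fatou's lemma, Fubini's theorem and \eqref{eq:small}, the expectation of the left side is at most $M^8$. Thus $\sum_j\kappa_j^2\le M^{10}$ except with probability $M^{-2}$. This gives part 2.

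For part 3, assume that parts 1 and 2 hold. Choose at most $2M^2/\rho$ points such that every boundary point of a cell is within $\rho$ of one of them. If some $s_j$ is within $\rho$ of a boundary, then \eqref{eq:lip} gives $\sigma_n(\wh P(s))\le2M^2\rho$ at one of these points. By \eqref{eq:small}, this has probability at most $8M^{12}\rho$.

Finally, suppose that $|s_1-s_2|\le\rho$, say. Let $U=[u_1,u_2]$, and let $R$ be the matrix with rows $\ell_1(\lambda_1)$ and $\ell_2(\lambda_2)$. By \eqref{eq:ell} and \eqref{eq:lip},
\[
\|R\|\le\sqrt2M^7,\qquad\|RU-I\|\le M^8\rho\le1/2 .
\]
Hence $n\ge2$ and $\sigma_2(U)\ge(2\sqrt2M^7)^{-1}$. Fix in advance a $\rho$-net of $\Omega$ with at most $M^3\rho^{-2}$ points. At a point $s$ of the net within $\rho$ of $s_1$, we have $\|\wh P(s)U\|\le2\sqrt2M^2\rho$ by \eqref{eq:lip}. So $\sigma_{n-1}(\wh P(s))\le M^{10}\rho$. By \eqref{eq:small}, the probability that this happens somewhere on the net is at most $M^{55}\rho^2=M^{-5}$.

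The probabilities of the excluded events add up to less than $\delta/2$.
\end{proof}

For such a polynomial, a small residual forces a small error.

\begin{thm}\label{th:forward}
Suppose that the conclusions of Theorem \ref{th:random} hold. Then
\begin{equation}\label{eq:res}
\|\wh P(s)^{-1}\|\le\frac{M^6}{\min\{1,\min_j|s-s_j|\}} .
\end{equation}
If $\|x\|=1$ and $\|\wh P(s)x\|\le M^{-50}$, then for some $j$, and for a suitable choice of the unit eigenvector $u_j$, we have $|s-s_j|\le M^{-44}$ and $\|x-u_j\|\le4M^{-14}$.
\end{thm}
\begin{proof}
For $0\le k<d$ the function $z^kP(z)^{-1}$ vanishes at infinity, so that
\[
z^kP(z)^{-1}=\sum_j\frac{\lambda_j^k\,u_jv_j^*}{z-\lambda_j}.
\]
Choose $k$ with $W_k|z|^k=W(|z|)$ and multiply by $W_k$. If $k=d$, use $z$ times the identity for $d-1$. In both cases $\wh P(s)^{-1}$ is expressed as a sum of scalar multiples of the matrices $u_jv_j^*$, and the $j$th term has norm at most
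\[
\kappa_j\frac{\max\{|z|,|\lambda_j|\}}{|z-\lambda_j|}\le\frac{4\kappa_j}{\min\{1,|s-s_j|\}} .
\]
This proves \eqref{eq:res}, and with it the bound on $|s-s_j|$.

By continuity we may assume $s\ne s_j$. Apply the same expansion to $x=\wh P(s)^{-1}(\wh P(s)x)$. The $j$th term is a multiple of $u_j$. The points $s_l$ with $l\ne j$ are at distance at least $\rho/2$ from $s$, so the other terms have total norm at most $2M^6\rho^{-1}M^{-50}=2M^{-14}$. Normalizing the $j$th term gives the last assertion.
\end{proof}

\subsection{The algorithm}
The local problems are solved by means of the main result of \cite{bgks}, with the stable fast multiplication of \cite{ddhk}. We need it in the following form.

\begin{thm}\label{th:bgks}
Let $C$ be a complex $N\times N$ matrix with $N\ge30$ and $\|C\|\le1$, and let $0<\epsilon<1$. A randomized algorithm returns, with probability at least $1/2$, a diagonal matrix $D$ and a nonsingular matrix $V$ such that
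\[
\|C-VDV^{-1}\|\le\epsilon,\qquad\|V\|\,\|V^{-1}\|\le32N^{5/2}/\epsilon .
\]
It performs $O(N^\omega\log^2(N/\epsilon))$ floating point operations with a precision of $O(\log^4(N/\epsilon)\log N)$ bits.
\end{thm}

The probability of failure is reduced by repetition. Run the algorithm with tolerance $\epsilon/(4\sqrt N)$, and approximate $V^{-1}$ by $O(\log(N/\epsilon))$ steps of Newton's iteration. The residual of the approximate inverse bounds its error, so we can accept a run only when the Frobenius norm of $C-VDV^{-1}$ is certified to be at most $\epsilon$. Every successful run passes this test. After $O(\log M)$ runs, the probability that none is accepted is at most $M^{-4}$.

Our algorithm consists of the following steps.
\begin{enumerate}
\item Construct the cells, and sample $P(z)$.
\item Compute the polynomials $T(\zeta)$ of Theorem \ref{th:local}.
\item For each cell, form the block companion matrix $C$ of $\tau^{-1}T(\zeta)$. It has size $nL$ and acts on $y=(y_0,\ldots,y_{L-1})$ by
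\[
(Cy)_p=y_{p+1}\quad(p<L-1),\qquad(Cy)_{L-1}=-\tau^{-1}\sum_pT_py_p .
\]
Compute $V$ and $D$ such that $\|C-VDV^{-1}\|\le\tau$.
\item For each diagonal entry $\zeta$ of $D$ which lies in $\mathcal R$, let $s$ be given by \eqref{eq:local} and let $y$ be the corresponding column of $V$. Return $e^s$ and $y_0/\|y_0\|$, rounded to relative error $M^{-44}$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{th:main}]
Only $O(\log M)$ bits of each Gaussian variable are used. They can be generated from fair random bits by the Box--Muller formula, except on an event of total probability $M^{-2}$. Since $\|C\|\le2M/\tau$, Theorem \ref{th:bgks} is applied, after scaling, with $\log(1/\epsilon)=O(\log M)$. Each cell thus costs $(nL)^\omega\log^{O(1)}(M\beta)$ bit operations, and Theorems \ref{th:count} and \ref{th:local} give \eqref{eq:cost}. With probability at least $1-\delta$ the sampling succeeds, the conclusions of Theorem \ref{th:random} hold, and step 3 succeeds in every cell. Assume that this is the case, and fix a cell.

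Let $|\zeta|\le1$, and let $y$ be any unit vector with $\|Cy-\zeta y\|\le\tau$. The first $L-1$ block rows give $\|y_p-\zeta^py_0\|\le L\tau$, so that $\|y_0\|\ge1/(2\sqrt L)$. The last block row gives
\[
\|T(\zeta)y_0\|\le\tau^2+(M+\tau)L\tau\le2ML\tau .
\]
By \eqref{eq:compare} and Theorem \ref{th:local}, the vector $x=y_0/\|y_0\|$ satisfies
\begin{equation}\label{eq:residual}
\|\wh P(s)x\|\le4ML^{3/2}\tau+2\tau\le M^{-50}.
\end{equation}
Hence Theorem \ref{th:forward} applies to $s$ and $x$. In particular, every eigenvalue in the unit disk of a matrix within $\tau$ of $C$ corresponds to a point within $M^{-44}$ of some $s_j$. Such a point is at distance more than $\rho/2$ from the boundary of the cell. It lies in the cell exactly when $s_j$ does, and the test in step 4 needs only $O(\log M)$ bits.

Conversely, let $s_j$ lie in the cell, and let $\Gamma\subset\mathcal R$ be the circle corresponding to $|s-s_j|=\rho/2$. The function $\det\Phi$ has exactly one zero inside $\Gamma$. On $\Gamma$, by \eqref{eq:compare} and \eqref{eq:res},
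\[
\|\Phi^{-1}\|\,\|T-\Phi\|\le4M^{36}\tau<1 .
\]
The argument principle, applied to $\det(\Phi+t(T-\Phi))$ for $0\le t\le1$, shows that $C$ has exactly one eigenvalue inside $\Gamma$. By the previous paragraph, no matrix on the segment from $C$ to $VDV^{-1}$ has an eigenvalue on $\Gamma$. So exactly one diagonal entry of $D$ lies inside $\Gamma$.

The algorithm therefore returns exactly one pair $(\mu_j,x_j)$ for each $j$, and the $\mu_j$ are distinct. The normalized columns of $V$ satisfy $\|Cy-\zeta y\|\le\tau$. Thus \eqref{eq:residual} and Theorem \ref{th:forward} give, after rounding,
\[
|\mu_j-\lambda_j|\le\eta|\lambda_j|,\qquad\|x_j-u_j\|\le\eta,\qquad\eta=M^{-13}.
\]
This proves part 1 with $F=P-A$.

Now apply Theorem \ref{th:pairs} with the sequence $W_k$. We have $\theta\le16nd^4M^{-8}\le M^{-4}$, whence $\|Z_k\|\le4M^{-4}W_k\le\delta w_k/2$. The polynomial $P+Z$ has the nonsingular leading coefficient $P_d$, so the $nd$ distinct numbers $\mu_j$ are all of its eigenvalues. Part 2 holds with $E=P+Z-A$.
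\end{proof}

\section{Structured cases and applications}\label{sec:special}
\subsection{Real, symmetric, Hermitian and palindromic polynomials}
The perturbation in Theorem \ref{th:main} does not preserve symmetries of the coefficients. If only the eigenvalues are wanted, we can restrict it to real symmetric matrices. The polynomial $A(z)$ is called $T$-palindromic if $A_{d-k}=A_k^T$ for all $k$, and $*$-palindromic if $A_{d-k}=A_k^*$ for all $k$.

\begin{thm}\label{th:struct}
Under the assumptions of Theorem \ref{th:main}, a randomized algorithm of cost \eqref{eq:cost} returns, with probability at least $1-\delta$, numbers $\mu_1,\ldots,\mu_{nd}$ with the following property. There are real symmetric matrices $F_k$ with $\|F_k\|\le\delta\|A_k\|$ such that $A(z)+F(z)$ has $nd$ finite nonzero eigenvalues $\lambda_j$, counted with multiplicity, and $|\mu_j-\lambda_j|\le\delta|\lambda_j|$. If $A(z)$ is $T$-palindromic or $*$-palindromic, we may also require $F_k=F_{d-k}$.
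\end{thm}

Thus $A(z)+F(z)$ is real, symmetric, Hermitian or palindromic whenever $A(z)$ is. The proof uses fractional moments of the inverse, bounded through a $2\times2$ Schur complement as in Aizenman and Molchanov \cite{am}. We also use the inequality of Carbery and Wright \cite{cw}: a nonzero real polynomial $f$ of degree at most $2$ in independent standard Gaussians satisfies $\Pr\{|f|\le\epsilon(\Ex f^2)^{1/2}\}\le c\sqrt\epsilon$. Here and below, $c$ denotes absolute constants.

\begin{proof}
Let $S$ be a real symmetric matrix with independent standard Gaussian entries on and above the diagonal. We first show that, for every complex matrix $X$,
\begin{equation}\label{eq:frac}
\Ex\|(X+S)^{-1}\|^{1/4}\le cn^2 .
\end{equation}
This is clear for $n=1$. For $n\ge2$ it suffices to bound by a constant the same moment of each principal $2\times2$ block of the inverse. All principal submatrices of $X+S$ are almost surely nonsingular. After conditioning on the entries outside the block, the block of the inverse is $(Y+S')^{-1}$, where $Y=(y_{pq})$ is fixed and $S'$ is the corresponding block of $S$.

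The determinant $f=\det(Y+S')$ is a quadratic polynomial in three Gaussian variables. Up to sign, its coefficients include
\[
1,\qquad y_{11},\qquad y_{22},\qquad y_{12}+y_{21},\qquad\det Y .
\]
Let $\nu\ge1$ be the largest modulus of a coefficient. Then $|y_{12}+y_{21}|\le\nu$ and $|y_{12}y_{21}|\le2\nu^2$, so that $|y_{12}|,|y_{21}|\le2\nu$. Consequently
\[
\|(Y+S')^{-1}\|=\frac{\|Y+S'\|}{|f|}\le(4+\|S'\|)\frac\nu{|f|}.
\]
The real or the imaginary part of $f$ has a coefficient of modulus at least $\nu/2$. The Carbery--Wright inequality, together with the equivalence of norms on quadratics in three variables, gives $\Pr\{|f|\le\epsilon\nu\}\le c\sqrt\epsilon$. Hence $\Ex(\nu/|f|)^{1/3}\le c$, and H\"older's inequality proves \eqref{eq:frac}.

Define $P_k=A_k+M^{-2}e^{a_k}S_k$, where the $S_k$ are independent copies of $S$. In the palindromic case, take $a_k=a_{d-k}$, and take independent copies for $k\le d/2$ with $S_{d-k}=S_k$. Put $F=P-A$. Part 1 of Theorem \ref{th:random} holds with the same proof, and $P_0$ and $P_d$ are almost surely nonsingular.

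Given $|z|$, choose $k$ with $e^{a_k}|z|^k=W(|z|)$. For almost every argument of $z=e^s$ we can write $\wh P(s)=M^{-2}\alpha(X+S_k)$, where $X$ is independent of $S_k$. The scalar $\alpha$ has modulus $1$, except in the palindromic case with $2k\ne d$, where it has modulus $|1+z^{d-2k}|$. Since $|1+te^{\ii\vartheta}|\ge|\sin\vartheta|$ for real $t$, the mean of $|\alpha|^{-1/4}$ over the argument of $z$ is bounded by a constant. By \eqref{eq:frac} and Markov's inequality, except with probability $2M^{-2}$,
\begin{equation}\label{eq:int}
\int_\Omega\|\wh P\|_{-}^{1/4}\le M^7,\qquad
W_k\|P_k^{-1}\|\le M^{22}\quad\hbox{whenever }a_k=\wh a_k ,
\end{equation}
where $\|\wh P\|_{-}$ is the function $s\mapsto\|\wh P(s)^{-1}\|$ and the integral is with respect to area.

Let $r=M^{-3}$, and let $s$ be at distance at least $r$ from the logarithms of all the eigenvalues of $P(z)$. We claim that
\begin{equation}\label{eq:holder}
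\|\wh P(s)^{-1}\|\le M^{52}.
\end{equation}
If $s$ is remote, this follows from \eqref{eq:remote} and \eqref{eq:int}. Otherwise, the open disk of radius $r$ around $s$ lies in $\Omega$. On this disk $\|P(e^{s'})^{-1}\|^{1/4}$ is a subharmonic function of $s'$, and $W(|e^s|)\le eW(|e^{s'}|)$. The mean value inequality gives $\|\wh P(s)^{-1}\|^{1/4}\le M^7r^{-2}$, which is \eqref{eq:holder}.

Round each $P_k$ with error at most $M^{-60}e^{a_k}$, and apply Theorem \ref{th:main} with tolerance $M^{-60}$. The numbers $\mu_j$ that it returns are the eigenvalues of a polynomial $P+E$ with $\|E\|_W\le4M^{-60}$. Thus $\|\wh E(s)\|\le M^{-59}$ for all $s$. By \eqref{eq:holder}, for $0\le t\le1$ the matrix $(P+tE)(e^s)$ is nonsingular outside the open disks of radius $r$ around the logarithms of the $\lambda_j$. So every component of the union of these disks accounts for as many $\mu_j$ as $\lambda_j$. A component has diameter at most $2ndr\le M^{-2}$, and the assertion follows.
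\end{proof}

\subsection{The palindromic double shift}
For a $*$-palindromic polynomial which is nonsingular on the unit circle, the double shift of \cite[Section 5.3]{bm} turns Theorem \ref{th:struct} into an exact structured backward error.

\begin{thm}\label{th:pal}
In addition to the assumptions of Theorem \ref{th:main}, let $A(z)$ be $*$-palindromic, with $\sigma_n(A(z))\ge\delta\sum_k\|A_k\|$ for $|z|=1$. At the cost \eqref{eq:cost}, and with probability at least $1-\delta$, one can compute $nd/2$ nonzero numbers $\mu_j$ in the open unit disk such that the $\mu_j$ and the $1/\bar\mu_j$ are exactly the eigenvalues of a $*$-palindromic polynomial $A(z)+E(z)$ with $\|E_k\|\le\delta w_k$.
\end{thm}
\begin{proof}
Apply Theorem \ref{th:struct} with tolerance $\eta=\delta/(16nd^2)$, and let $P=A+F$. If $\bigl|\log|z|\bigr|\le2\eta$, then $\|P(z)-A(z/|z|)\|\le6d\eta\sum_k\|A_k\|$, so $P(z)$ is nonsingular. Hence $P(z)$ has $nd/2$ eigenvalues in the unit disk, and $|\mu_j|<1$ exactly when $|\lambda_j|<1$. We keep these $\mu_j$.

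Let $\lambda$ be one of these eigenvalues, $\mu$ its approximation, $u$ a unit eigenvector, and $Q=uu^*$. The double shift
\[
\wt P(z)=\Bigl(I+\frac{\bar\lambda-\bar\mu}{z^{-1}-\bar\lambda}Q\Bigr)P(z)\Bigl(I+\frac{\lambda-\mu}{z-\lambda}Q\Bigr)
\]
is $*$-palindromic and replaces $\lambda,1/\bar\lambda$ by $\mu,1/\bar\mu$. It is obtained by applying the shift of Theorem \ref{th:bm}, then the map $X(z)\mapsto\sum_kz^kX_{d-k}^*$, and then the same shift again. The second shift is legitimate because $|\lambda|\ne1$, so that the intermediate polynomial still has the eigenpair $(\lambda,u)$. The map in the middle fixes $P$, and it preserves $\|\cdot\|_w$ since $w_k=w_{d-k}$. Theorem \ref{th:div} therefore gives
\[
\|\wt P-P\|_w\le\bigl((1+d\eta)^2-1\bigr)\|P\|_w .
\]
After $nd/2$ double shifts, the weighted distance from $A$ is at most $\eta+2((1+d\eta)^{nd}-1)\le\delta$.
\end{proof}

\subsection{Comparison with $d$ ordinary eigenvalue problems}
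The factor $d$ in \eqref{eq:cost} is needed to write the output. The following reduction accounts for the product $n^\omega d$.

\begin{thm}\label{th:embed}
Let $H_0,\ldots,H_{d-1}$ be Hermitian $n\times n$ matrices of norm at most $1$, and let $0<\delta\le(13d)^{-2}$. Put $z_l=e^{2\pi\ii l/d}$, let $B(z)$ be the polynomial of degree less than $d$ with $B(z_l)=H_l$, and set
\[
A(z)=(z^d-1)I-\sqrt\delta\,B(z).
\]
If $\|E_k\|\le2\delta$ for $k=0,\ldots,d$, then for each $l$ exactly $n$ eigenvalues $\mu$ of $A(z)+E(z)$ have $z_l$ as their nearest $d$th root of unity. The corresponding numbers $(\mu^d-1)/\sqrt\delta$, suitably ordered, are within $26nd\sqrt\delta$ of the eigenvalues of $H_l$.
\end{thm}
\begin{proof}
The coefficients of $B(z)$ have norm at most $1$. Put $z=z_l(1+\sqrt\delta\,\zeta)^{1/d}$ with $|\zeta|\le2$. For $k\le d$ we have $|z^k-z_l^k|\le4\sqrt\delta$ and $|z^k|\le2$. Hence
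\[
\bigl\|\delta^{-1/2}(A+E)(z)-(\zeta I-H_l)\bigr\|\le12d\sqrt\delta .
\]
Consider the union of the disks of radius $13d\sqrt\delta$ around the eigenvalues of $H_l$. On its boundary, $\sigma_n(\zeta I-H_l)=13d\sqrt\delta$. So the determinants of the two matrix functions have equally many zeros in each component, and a component has diameter at most $26nd\sqrt\delta$. The corresponding points $z$ are nearer to $z_l$ than to any other $d$th root of unity. As $l$ varies, they exhaust the $nd$ eigenvalues.
\end{proof}

Here the weights of $A(z)$ are at most $1+\sqrt\delta$, and its coefficients are obtained by $n^2$ Fourier transforms. Thus any algorithm with property 2 of Theorem \ref{th:main} also approximates the spectra of $d$ unrelated Hermitian matrices of size $n$. This is a reduction, not an unconditional lower bound. Together with Section \ref{sec:alg}, it places the polynomial problem between $d$ Hermitian and $d$ general eigenvalue problems of size $n$, up to logarithmic factors in their number and size.

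\section{Conclusions and open questions}
When coefficients are measured against the Newton polygon, a small relative shift of finite nonzero eigenvalues is a small perturbation of the polynomial, whatever its Jordan structure. For simple, well conditioned eigenvalues the same is true of eigenpairs. This allowed us to solve the polynomial eigenvalue problem cell by cell, in time nearly linear in the degree, with one backward error for the whole output.

Several questions remain. The algorithm is randomized, and it would be interesting to know whether a deterministic regularization, such as the one studied for matrices in \cite{colbrook}, can be carried out within the same bit complexity. For structured polynomials we have treated eigenvalues only, and an exact structured backward error has been obtained only in the setting of Theorem \ref{th:pal}. Finally, the degree of the local polynomials and the working precision would have to be reduced substantially to obtain a competitive implementation.

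\end{document}
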